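# The shape of a node of the Parisi tree: quantum spheres in multiscale logarithmic landscapes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Parisi's picture a valley splits into infinitely many equidistant subvalleys, which no finite dimensional Euclidean space can hold. We ask how the subvalleys are actually arranged in the multiscale logarithmic landscape of Fyodorov and Bouchaud. We treat a continuous spectrum of length scales, any fixed dimension $N\ge1$, and nodes at intermediate frozen scales. We prove that, as the sample grows, replicas which separate at one node lie at comparable distances, and that their configuration modulo similarities has a limit law. It is the law of points sampled from a critical Liouville quantum sphere, defined here through multiplicative chaos and a Bessel process. The law depends on $N$ alone. It has a Möbius symmetry that exchanges any subvalley with the point at infinity. The logarithm of the ratio of two adjacent distances has the tail $1/\sqrt{\pi Nt}$.

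## 1 Introduction

Parisi's solution organises the valleys of a glass into a tree, in which the infinitely many children of a node are all at the same distance from one another [2]. At most $N+1$ points of $\mathbb R^N$ can be equidistant. Fyodorov and Bouchaud [1] nevertheless constructed a translation invariant Gaussian potential, in a sample of size $R$, whose thermodynamics they identified with Derrida's GREM [3]. They reconcile the two pictures by measuring distances on the scale $\ln|x-y|/\ln R$.

This scale erases the figure that the subvalleys form. Suppose that three replicas make an equilateral triangle in Parisi's sense. *Which triangle do they make in $\mathbb R^N$?* It is not even clear that its sides are comparable, since a ratio like $e^{\sqrt{\ln R}}$ is invisible on the logarithmic scale.

In this paper we answer the question, for any number of replicas, when the spectrum of scales is continuous and the node lies at an intermediate frozen scale. Under magnification all such nodes look alike. Their children are sampled from a random measure of the kind that describes a spherical universe in Liouville quantum gravity, at the critical coupling.

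Earlier results on multiscale fields concern either the logarithmic scale or the two ends of the hierarchy. Building on Arguin and Zindy [4], Ouimet [5] obtained Ruelle cascades for the planar free field with finitely many variances. Fels and Hartung [6] found the extremal process in the weakly correlated regime, which has no intermediate nodes. For the single-scale model of Carpentier and Le Doussal [7], the macroscopic positions of the states are governed by critical chaos [8]. Cao, Rosso, Santachiara and Le Doussal [9] related that model in the plane to Liouville correlation functions. For branching particles, multiple mergers are known to come from rare excursions of one particle [10], and this is the heuristic behind our result.

Quantum spheres were introduced in the plane in [11]. See [12] for higher dimensions and [13] for the planar critical case. To our knowledge, the Euclidean geometry of an intermediate node has not been determined before.

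The paper is organised as follows. Section 2 defines the model and the limiting object. Section 3 states and proves the result, and Section 4 discusses it. Two technical estimates are left to the Appendices.

## 2 A particle in a multiscale logarithmic potential

### 2.1 General discussion

Fix $N\ge1$ and a temperature $T>0$, and put $L=\ln R$ and $\gamma=\sqrt{2N}$. The particle lives in $\Omega=\{|x|\le R\sqrt N\}$. As in [1], the centred Gaussian potential satisfies $\frac12\mathbb E(V(x)-V(y))^2=N[f(0)-f(|x-y|^2/2N)]$, with

$$f(u)=-\int_{[0,1]}\ln(u+a^2+R^{2\nu})\,\sigma(d\nu).\tag{1}$$

We assume throughout that *$\sigma$ is a finite measure with no atom in $(0,1]$*. Set

$$\Phi'(\nu)=\sigma[0,\nu],\qquad m(\nu)=T/\sqrt{\Phi'(\nu)}.$$

An exponent $\nu\in(0,1)$ is *frozen* if $m(\nu)<1$.

Let $U=-V/T$, $Z=\int_\Omega e^U$ and $G=e^Udx/Z$. Replicas $x_1,x_2,\dots$ are independent samples of $G$, and $\mathbb P,\mathbb E$ average over both the disorder and the replicas. We write $\tau_{ij}=\ln|x_i-x_j|$ and $\nu_{ij}=(\tau_{ij})_+/L$.

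Let $W$ be a white noise on $\mathbb R\times\mathbb R^N$, with law $P_0$. Its first coordinate $s$ is the *scale*. Let $p_s$ be the Gaussian kernel with

$$p_s*p_s(x)=c_s(x):=\exp(-|x|^2e^{-2s}),$$

and put $H_I(x)=\int_{I\times\mathbb R^N}p_s(x-y)\,W(ds,dy)$. Frullani's formula gives, up to an additive constant,

$$U(x)=\int b_R(s)\,dH_s(x),\qquad b_R(s)^2=\frac{\gamma^2}{T^2}\int e^{-2N(a^2+R^{2\nu})e^{-2s}}\sigma(d\nu).\tag{2}$$

The function $b_R$ is increasing and uniformly bounded, and $b_R(\nu L)\to b(\nu):=\gamma/m(\nu)$ locally uniformly on $(0,1]$. We write $U_{<s}$ and $U_{>s}$ for the two parts of the integral. Constants $C,c$ never depend on $R$.

**Lemma 1.** *Let $\mathbf x=(x_1,\dots,x_k)$.*

*(a) If a bounded $F$ depends on $\mathbf x$ and on the noise outside an interval of scales $I=I(\mathbf x)$, then*

$$\mathbb E[FH_I(x_i)]=\mathbb E\Big[F\int_Ib_R(s)\Big(\sum_{j\le k}c_s(x_i-x_j)-k\,c_s(x_i-x_{k+1})\Big)ds\Big].\tag{3}$$

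*(b) The mean $w=\mathbb E[W|\mathbf x]$ satisfies $w(s,y)\le b_R(s)\sum_jp_s(x_j-y)$ and $\|w(s,\cdot)\|_2\le2kb_R(s)$. For convex $\Psi$, one has $\mathbb E[\Psi(W-w)|\mathbf x]\le E_0\Psi(W)$.*

*Proof.* Given $\mathbf x$, the noise has density proportional to $Z^{-k}\prod_je^{U(x_j)}$ with respect to $P_0$. Gaussian integration by parts gives (3) and the bounds on $w$. The density is log-concave, so the last assertion is Hargé's inequality [14]. ∎

This log-concavity has also been used recently for lattice spin glasses [15].

In units of $e^s$, we call the following fields *remainders*:

- the increments of $U_{>s}$ on a bounded set;
- the part of $U_{<s}$, on a bounded set, due to noise at distance at least $\delta$ from that set;
- the part of $U_{<s}$ due to noise in a bounded set, at points at distance at least $\delta$ from it.

The $L^2$ norms of their kernels, and of all derivatives, are summable over scales. By Sobolev embedding and Lemma 1(b), their suprema have bounded expectation, both under $P_0$ and given replicas. The contribution of scales outside $[s-t,s+t]$ vanishes uniformly as $t\to\infty$.

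We also need the first moment bound

$$E_0\exp\Big(\gamma\sup_{0\le u\le1,\ |x|\le Ke^{s+j}}\big(H_{[s+u,s+j]}(x)-\gamma j\big)\Big)\le C_K,\qquad j\ge1.\tag{4}$$

To see it, cover the ball by $C_Ke^{Nj}$ cells of size $e^s$. In each cell, tilt by the value of $H_{[s,s+j]}$ at its centre. This shows that the cell contributes at most $Ce^{-\gamma^2j/2}=Ce^{-Nj}$.

Finally, let $Z_s(A)=\int_{e^sA}e^{U_{<s}}$ and $z_s=\exp E_0\ln Z_s(\{|x|\le1\})$. Write $A^\delta$ for the $\delta$-neighbourhood of $A$. The next lemma is proved in Appendix A.

**Lemma 2.** *Let $A$ be a ball. The constants below depend on its radius and on $\delta$, but not on $s$.*

*(a) $E_0|\ln Z_s(A)-\ln z_s|\le C$.*

*(b) $\ln z_{s+j}-\ln z_s\ge b_R(s)(\gamma j-C\ln j)$ for $j\ge2$.*

*(c) Condition on $x_1,x_2$, and suppose that $e^sA^{3\delta}\subset\Omega\setminus\{x_1,x_2\}$. Call* inner *the noise at scales below $s$ located in $e^sA^\delta$. Its law has relative entropy at most $C$ with respect to white noise. Moreover, for $x\in e^sA$,*

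$$\mathbb E\Big[\,\Big|\ln\int_{e^sA}e^U-U_{>s}(x)-\ln z_s\Big|\ \Big|\ x_1,x_2\Big]\le C.$$

### 2.2 Logarithmically correlated fields and the quantum sphere

Put $h=H_{(-\infty,0]}+h_>$, where $h_>(x)=\int_0^\infty(dH_s(x)-dH_s(0))$. Under $P_0$ this is the field with covariance $-\ln|x-y|$, modulo constants. Its critical chaos is

$$M(dx)=\lim_{\epsilon\to0}\sqrt{\ln(1/\epsilon)}\;\epsilon^Ne^{\gamma h_\epsilon(x)}dx,$$

where $h_\epsilon$ is a smooth mollification. The limit exists in probability, has no atoms and has full support [16]. The mass of a ball has moments of every order below one, including negative orders, by [17] and Kahane's inequality.

Define the *radial process* by $B_0=0$ and $dB_s=\gamma\,ds-dH_s(0)$. The *lateral noise* is the component of $W$ orthogonal to all functions $g(s)p_s(y)$. We have $c_s(x)=\kappa(s-\ln|x|)$, with $\kappa(u)=\exp(-e^{-2u})$. An integration by parts therefore gives, away from the origin,

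$$M(dx)=e^{\gamma\bar B(\ln|x|)}M^{\rm lat}(dx),\qquad\bar B(t)=\int B_s\,\kappa'(s-t)\,ds.\tag{5}$$

Here $M^{\rm lat}$ depends only on the lateral noise. Its law is dilation invariant, because $\gamma^2=2N$. The logarithm of its mass on an annulus has all moments.

Let $P_\gamma$ be white noise with mean $\gamma p_s(y)$. Under $P_\gamma$, $B$ is a two-sided Brownian motion, and $M$ is proportional to $|x|^{-2N}$ times the chaos of the log-correlated field.

**Definition.** Let $(\rho_s)_{s\ge0}$ and $(\rho_{-s})_{s\ge0}$ be independent three-dimensional Bessel processes started from $0$, independent of a white lateral noise. The *critical quantum sphere* $\mathsf S$ is the measure (5) with $B=-\rho$, normalised to mass one.

The mass is finite because $\rho_s\ge|s|^{1/3}$ for large $|s|$. This definition is the critical analogue of the Bessel construction in [11]. We use no equivalence with other constructions.

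## 3 The geometry of a node

### 3.1 Statement of the result

A *shape* is a configuration of $k$ distinct labelled points, modulo translations, orthogonal maps and dilations. Let $\mathsf Q_k$ be the law of the shape of $(0,y_2,\dots,y_k)$, where the $y_j$ are independent samples of $\mathsf S$.

**Theorem.** *Let $N\ge1$, let $\sigma$ have no atom in $(0,1]$, and let $J=[\nu_-,\nu_+]\subset(0,1)$ consist of frozen exponents.*

*(i) Distances which agree on the logarithmic scale are comparable:*

$$\lim_{K\to\infty}\limsup_{\eta\to0}\limsup_{R\to\infty}\mathbb P\big(\nu_{12}\in J,\ K<|\tau_{13}-\tau_{12}|<\eta L\big)=0.\tag{6}$$

*(ii) For $k\ge3$ and every continuous, compactly supported function $F$ of the shape,*

$$\lim_{R\to\infty}\mathbb E\big[F(x_1,\dots,x_k);\,\nu_{12}\in J\big]=\frac{m(\nu_-)^{k-1}-m(\nu_+)^{k-1}}{(k-1)^2}\int F\,d\mathsf Q_k.\tag{7}$$

*(iii) Under $\mathsf Q_k$, the law of the $k+1$ points $(\infty,0,y_2,\dots,y_k)$ modulo Möbius maps is invariant under all permutations.*

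*(iv) Under $\mathsf Q_3$, $\ \mathbb P(\ln|y_3|-\ln|y_2|>t)\sim(\pi Nt)^{-1/2}$ as $t\to\infty$.*

The prefactor in (7) is Parisi's probability that the $k$ replicas separate at a single node in $J$. So all of that probability is accounted for, and the temperature and the spectrum enter only through it. In (iii) the point at infinity stands for the rest of the sample, that is, for the parent of the node.

The proof never computes a partition function precisely. We determine instead how the magnified node responds to deterministic shifts of the noise, in the spirit of Shamov's treatment of subcritical chaos [18]. We then show that only one object can respond in that way.

### 3.2 The logarithmic scale

We first recover the needed part of the picture of [1].

**Proposition 3.** *As $R\to\infty$,*

$$\frac1L\,\mathbb E\sup_{I\subset[0,L]}\Big|H_I(x_1)-\int_I(b_R\wedge\gamma)\Big|\to0,\tag{8}$$

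*where $I$ ranges over intervals. Also $\mathbb P(\nu_{12}>\nu)\to m(\nu)\wedge1$ for $0<\nu<1$. For each $\epsilon>0$, the distance from $x_1$ to $\partial\Omega$ exceeds $R^{1-\epsilon}$ with probability tending to one.*

*Proof.* Scales outside $[0,L]$ contribute $O(1)$ to the estimates below. Put

$$\Lambda=\int_0^L\big[N+\tfrac12(b_R\wedge\gamma)^2+\gamma(b_R-\gamma)_+\big]ds.$$

The proof of Lemma 2(b) also applies to the profile $b_R\vee\gamma$ on $[0,L]$. Iterating it with $j=\sqrt L$ bounds the corresponding $E_0\ln Z$ below by $\gamma\int(b_R\vee\gamma)-o(L)$. By Jensen's inequality, lowering the profile back to $b_R$ costs at most $\frac12\int[(b_R\vee\gamma)^2-b_R^2]$. Since $\operatorname{Var}\ln Z\le CL$, we get $\ln Z\ge\Lambda-o(L)$ with high probability.

By (4), with high probability $H_{[s,L]}(x)\le\gamma(L-s)+C\ln L$ for all $s\in[0,L]$ and $x\in\Omega$. As $b_R$ is increasing, this gives

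$$\int_0^L(b_R-\gamma)_+\,dH_s(x)\le\gamma\int_0^L(b_R-\gamma)_++o(L).$$

Hence, with high probability, $G$ is at most $e^{o(L)}$ times the measure with density proportional to $\exp(U_{<0}+\int_0^L(b_R\wedge\gamma)dH)$, normalised to have expected mass one.

Under this annealed measure $x$ is uniform, and $H_I(x)$ is Gaussian with mean $\int_I(b_R\wedge\gamma)$ and variance $|I|$. Events of annealed probability $e^{-cL}$ are therefore negligible for $x_1$. This proves the last claim, and convergence in probability in (8) for fixed $I/L$. Lemma 1(b) gives uniformity in $I$ and uniform integrability. Finally, (3) with $k=1$ gives the law of $\nu_{12}$. ∎

### 3.3 A node has a definite size

We now prove (i). Work on $\{\nu_{12}\in J\}$ and write $\tau=\tau_{12}$ and $m=m(\nu_{12})$. Here $o(1)$ denotes a quantity tending to zero in probability as $R\to\infty$ and then $\eta\to0$.

The function $\Psi(s)=\mathbb E[c_s(x_1-x_3)|x_1,x_2]$ is increasing. By (3), the conditional mean of $dH_s(x_1)$ is

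$$b_R(s)\,\big(1+c_s(x_1-x_2)-2\Psi(s)\big)\,ds.$$

By (8), this density has average $\gamma+o(1)$ on each of $[\tau+\eta L,\tau+2\eta L]$ and $[\tau-2\eta L,\tau-\eta L]$. Monotonicity then gives

$$2-2\Psi(\tau+\eta L)\ge m-o(1),\qquad1-2\Psi(\tau-\eta L)\le m+o(1).$$

Put $\alpha(u)=\Psi(\tau+\eta L)-\Psi(\tau+u)$, a decreasing function. Fix $\delta>0$, and let $\mathcal T_{12}$ be the event that, for all $u\in[K,\eta L]$,

$$H_{[\tau,\tau+u]}(x_1)\ge(\gamma-\delta+2\gamma\alpha(u))\,u,\qquad H_{[\tau-u,\tau]}(x_1)\le(\gamma+\delta)\,u.$$

The conditional means obey these bounds with $o(1)$ in place of $\delta$, up to an additive constant. The fluctuations are controlled by Lemma 1(b), since $\sup_{u\ge K}|H|/u$ is convex in the noise. So $\mathcal T_{12}$ fails with vanishing probability in the limit (6). The same holds for $\mathcal T_{13}$, after slightly enlarging $J$.

Suppose that $u=\tau_{13}-\tau_{12}\in[K,\eta L-1]$ and that both events hold. They bound the same variable $H_{[\tau_{12},\tau_{13}]}(x_1)$ from opposite sides, so $\alpha(u)\le\delta/\gamma$. On the other hand, $\kappa(1)-\kappa(0)>\frac12$ implies, for every $v$,

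$$\alpha(v)\ge\tfrac12\,\mathbb P(v\le\tau_{13}-\tau_{12}\le\eta L-1\,|\,x_1,x_2).$$

The event under consideration thus has probability at most $2\delta/\gamma$. Let $\delta\to0$, and exchange $x_2$ with $x_3$ for the opposite sign. ∎

### 3.4 The magnified node

We may assume that $m(\nu_-)>m(\nu_+)$, since otherwise (7) follows from Proposition 3. Condition on $\nu_{12}\in J$, and put $n=\lfloor\tau_{12}\rfloor$. Translate $x_1$ to the origin and dilate by $e^{-n}$, so that scale $n$ becomes scale $0$. We record:

- the exponents $\nu_{ij}$;
- the rescaled replicas $\xi_i$ and the rescaled measure $G$, on $\mathbb R^N\cup\{\infty\}$;
- the rescaled noise $W$, viewed as a continuous distribution-valued function of the scale;
- the variable $Y=\ln Z-U_{>n}(x_1)-\ln z_n\in[-\infty,\infty]$;
- the sequence $\lambda=(\lambda_l)_{l\in\mathbb Z}$.

Here $\lambda_l$ is the joint law, under $P_0$, of the noise below scale $n+l$, rescaled by $e^{-n-l}$, and the measure $Z_{n+l}(\cdot)/z_{n+l}$. We carry $\lambda$ along because we do not know that these laws converge.

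The data are tight, by Lemmas 1(b) and 2(a). Let $\mathbb Q$ be any subsequential limit. From now on $\mathbb E$ refers to $\mathbb Q$, and we write $\nu=\nu_{12}$, $m=m(\nu)$ and $b=\gamma/m$.

Apply (3) and (8) to $I=[n-2\eta L,n-\eta L]$ and to $I=[n+\eta L,n+2\eta L]$. Let $R\to\infty$ and then $\eta\to0$. We obtain identities of Ghirlanda–Guerra type [19], valid conditionally on the local noise:

$$k\,\mathbb Q(\nu_{i,k+1}\prec\nu\,|\,\nu,\lambda,W,\xi_1,\dots,\xi_k)=\#\{j\le k:\nu_{ij}\prec\nu\}-m,\tag{9}$$

where $\prec$ is either $<$ or $\le$. We use these only for finite $\xi_i$.

By (6), $\xi_i$ is finite exactly when $\nu_{1i}\le\nu$. Also by (6), two finite positions coincide exactly when $\nu_{ij}<\nu$. Suppose that the first $k$ replicas occupy $r$ finite sites, with occupation numbers $n_1,\dots,n_r$, and that $n_\infty$ of them are at infinity. By (9), the next replica goes to site $i$, to infinity, or to a new site with respective probabilities

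$$\frac{n_i-m}k,\qquad\frac{n_\infty+m}k,\qquad\frac{(r-1)m}k.\tag{10}$$

In particular, the first $k$ replicas occupy distinct finite sites with conditional probability $m^{k-2}/(k-1)$. Integrating against $|dm|$ over $J$ gives the prefactor in (7).

List the finite sites in order of appearance as $y_1=0,y_2,y_3,\dots$. Given $\nu$, the pattern of occupation is independent of $(\lambda,W,(y_j))$. Indeed, we may permute the replicas so that the first occupants of the sites come first, and (10) then governs all remaining choices. Thus, given any pattern with $r$ sites, $(\lambda,W,y_1,\dots,y_r)$ has the law it has when the first $r$ replicas occupy distinct finite sites. That event is symmetric in these replicas, so we obtain:

**(S)** *Modulo translations and dilations by $e^{\mathbb Z}$, the law of $(\nu,\lambda,W,(y_j)_{j\ge1})$ is invariant under finite permutations of the $y_j$.*

Dilations act on $\lambda$ by shifting its index. By de Finetti's theorem, the $y_j$ with $j\ge3$ are conditionally independent samples of their empirical measure $\mu$. They are distinct, so $\mu$ has no atoms and does not charge $0$ or $y_2$.

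The rule (10) is a two-parameter Chinese restaurant process [20]. It gives

$$G=w_1\delta_0+w_2\delta_{y_2}+w_\infty\delta_\infty+w'G'.\tag{11}$$

The vector $(w_1,w_2,w_\infty,w')$ is Dirichlet$(1-m,1-m,m,m)$. The measure $G'$ has independent Poisson–Dirichlet$(m,m)$ weights at $y_3,y_4,\dots$.

Define the *diversity* of a measure $\zeta$, when the vague limit exists, by

$$\mathcal D(\zeta)=\lim_{\epsilon\to0}\epsilon^m\sum_{x:\,\zeta\{x\}>\epsilon}\delta_x .$$

The number of weights exceeding $\epsilon$ is asymptotic to a positive random multiple of $\epsilon^{-m}$ [20]. Hence $\mathcal D(G)$ is a positive multiple of $\mu$. For continuous $\phi$ we have $\mathcal D(e^\phi\zeta)=e^{m\phi}\mathcal D(\zeta)$.

The variable $Y$ is finite. Indeed, almost surely $G(A)>0$ for some rational ball $A$ away from $0$ and $y_2$, and Lemma 2(c) applies to $A$.

Let $\psi\in L^2$ be supported on a bounded range of scales. Put

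$$\varphi(x)=\int p_s(x-y)\psi(s,y)\,ds\,dy,\qquad\tilde W(\psi)=W(\psi)-\gamma\varphi(0).$$

Let $T_\psi$ add $\psi$ to $W$ and replace $\mu$ by $e^{\gamma\varphi}\mu/\mu(e^{\gamma\varphi})$.

**Proposition 4.** *For every $F=F(\nu,\lambda,y_2,W,\mu)\ge0$,*

$$\mathbb EF=\mathbb E\Big[(F\circ T_\psi)\;e^{-\tilde W(\psi)-\|\psi\|^2/2}\;\frac{e^{\gamma\varphi(y_2)}}{\mu(e^{\gamma\varphi})}\Big].\tag{12}$$

*Proof.* At finite $R$, shift the noise by $\psi$ in the conditional law given $x_1,x_2$. This adds to $U$ a function converging uniformly to $\phi=b\varphi$, which is continuous and vanishes at infinity. The Cameron–Martin formula passes to the limit, with density

$$e^{-W(\psi)-\|\psi\|^2/2}\,e^{\phi(0)+\phi(y_2)}\,G(e^\phi)^{-2}.$$

The shift multiplies $G$ by $e^\phi$, and hence $\mu$ by $e^{m\phi}=e^{\gamma\varphi}$, up to normalisation.

It remains to average over the weights and over $y_3,y_4,\dots$. We use the Markov–Krein identities [21]. For a Dirichlet$(\alpha_i)$ vector, $E(\sum w_if_i)^{-\sum\alpha_i}=\prod f_i^{-\alpha_i}$. For $G'$, $E\,G'(e^\phi)^{-m}=1/\mu(e^{m\phi})$. By (11), the conditional mean of $G(e^\phi)^{-2}$ is therefore

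$$e^{-(1-m)(\phi(0)+\phi(y_2))}/\mu(e^{m\phi}).$$

Since $mb=\gamma$, this gives (12). ∎

The temperature has now disappeared from the equations.

### 3.5 The potential seen from a replica

Let $\mathbf N$ be the sum of the images of $\mathbb Q$ under all dilations by $e^{\mathbb Z}$. By (S), $\mathbf N$ is invariant under permutations of $y_2,y_3,\dots$. So under $\mathbf N$ the point $y_2$ is also a conditionally independent sample of $\mu$.

Identity (12) holds for $\mathbf N$, and integrating out $y_2$ removes its last factor:

$$\mathbf NF=\mathbf N\big[(F\circ T_\psi)\,e^{-\tilde W(\psi)-\|\psi\|^2/2}\big],\qquad F=F(\nu,\lambda,W).\tag{13}$$

This is the Cameron–Martin formula for $P_\gamma$, but $\mathbf N$ is an infinite measure.

**Proposition 5.** *Almost surely $B$ has a unique maximum, at a scale $s^*$. After dilation by $e^{-s^*}$, the noise has the law used to define $\mathsf S$, and is independent of $(\nu,\lambda,s^*)$ under $\mathbf N$ restricted to $\{s^*\in[0,1)\}$.*

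*Proof.* The shift $\psi=-\dot g(s)p_s(y)$ adds $g-g(0)$ to $B$. Taking $F=e^{\tilde W(\psi)-\|\psi\|^2/2}$ in (12) gives

$$\mathbb E\,e^{\int\dot g\,dB-\frac12\int\dot g^2}=\mathbb E\frac{e^{\gamma\chi(y_2)}}{\mu(e^{\gamma\chi})},\qquad\chi(x)=\int\dot g(s)(1-c_s(x))\,ds.$$

Choose $\dot g=\theta1_{[t,t']}$ with $\theta\ge0$ and $0\le t<t'$. Then $\chi\ge0$ and $\chi(y_2)\le C\theta$, so

$$\mathbb Ee^{\theta(B_{t'}-B_t)}\le e^{\theta^2(t'-t)/2+C\theta}.\tag{14}$$

Differentiating at $\theta=0$ also gives

$$\mathbb EB_t=-\gamma\,\mathbb E\int_0^t(c_s(y_2)-c_s(y_3))\,ds=o(t).\tag{15}$$

The choice $\dot g=-\theta1_{[-t,0]}$ gives the analogous bounds for $B_{-t}$, after adding a constant to $\chi$. Consequently $\mathbb E|B_{\pm t}|=o(t)$.

*Step 1: almost surely $B_s\le|s|^{2/5}$ for large $|s|$.* On a ball away from $0$ and $y_2$, the conditional mean of $H_{[-t,0]}$ is bounded above, uniformly in $t$. By Lemma 1(b), (4) therefore holds on that ball under $\mathbb Q$. Borel–Cantelli gives $H_{[-t,0]}(y_3)-\gamma t\le C\ln t$ for large $t$. By (S) the same holds at $y_1$, which settles $s\to-\infty$.

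For $s\to+\infty$, apply Lemma 2(c) at scale $n+j$, to a unit ball centred at distance $10$ from $x_1$ in these units. By Proposition 3 its neighbourhood lies in $\Omega$ with high probability. At finite $R$ this gives

$$\mathbb E\big(U_{>n+j}(x_1)+\ln z_{n+j}-\ln Z\big)_+\le C.$$

With Lemma 2(b), the limit reads

$$\mathbb E\big(b(B_j-C\ln j)-Y\big)_+\le C,\qquad j\ge2.$$

Markov's inequality and Borel–Cantelli give $B_j\le2j^{3/8}$ for all large cubes $j$. The gaps between cubes are $O(j^{2/3})$. By (14), the upward increments across these gaps are eventually below $j^{3/8}$ at integer times. Lemma 1(b) controls the oscillation between integers.

*Step 2: $B_s\to-\infty$ as $|s|\to\infty$.* Let $\omega(s)=K+(1+|s|)^{2/5}$. By Step 1, the event $\{B\le\omega\}$ has probability tending to one as $K\to\infty$.

Fix a finite grid in $[0,t]$. Consider the shifts $g$ which are piecewise linear on this grid and vanish outside $(0,t)$, and condition on everything they leave invariant. By (12), the grid values of $B$ have density proportional to

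$$e^{\gamma\bar g(\ln|y_2|)}\big/\mu\big(e^{\gamma\bar g(\ln|\cdot|)}\big)$$

relative to a Brownian bridge. Here $g$ is the displacement from a reference path, and $\bar g$ is defined as in (5).

The numerator shifts the mean of the bridge upwards by a bounded amount, since $\int|s|\kappa'(s-\ln|y_2|)ds\le C$. The reciprocal of the denominator is decreasing in $g$, and so is the indicator of $\{B\le\omega\}$. By the FKG inequality, on this event the grid values are dominated by a constant plus a bridge conditioned to stay below $\omega$ on the grid.

Refine the grid, apply Lemma 7 of Appendix B, and let $t\to\infty$. This gives $B_s\to-\infty$ as $s\to+\infty$. The argument on $[-t,0]$ is identical.

*Step 3: identification.* The event that the first maximum of $B|_{\mathbb Z}$ is at $0$ has $\mathbf N$-measure one. It is preserved by lateral shifts, and by radial shifts with $g|_{\mathbb Z}=0$. For a probability measure, the Cameron–Martin formula determines the law. So (13) shows that the lateral noise is white, that the bridges of $B$ between integers are Brownian, and that these are independent of each other and of $(\nu,\lambda,B|_{\mathbb Z})$. Summing over dilations, the same holds under $\mathbf N$.

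Now use (13) with $g$ linear between integers. It shows that $\mathbf N$ is reversible under resampling $B$ on $[-t,t]$ as a Brownian bridge, for integer $t$. In particular the maximum is unique.

Restrict $\mathbf N$ to $\{s^*\in[0,1)\}$, which again has measure one. Condition on $\nu,\lambda,s^*$, on $B_{s^*}-B_{\pm t}$, and on the increments outside $[-t,t]$. By the decomposition of a bridge at its maximum, the two paths $B_{s^*}-B_{s^*\pm u}$ are independent Bessel bridges started from $0$. Their endpoints are $o(t)$ in probability. A Bessel bridge is the norm of a three-dimensional Brownian bridge, so as $t\to\infty$ they converge to independent Bessel processes. ∎

### 3.6 The distribution of the subvalleys

We now know the field, but $\mu$ might still contain additional randomness from the very small scales. This is excluded by spatial independence.

Let $\theta_x$ denote translation of the noise by $x$. Let $M_<=e^{-\gamma h_>}M$ be the chaos built from the negative scales. Define a $\sigma$-finite measure $\mathcal P$ on the noise at those scales as follows. The lateral noise is white and independent of $B$. The event $\{\sup_{s\le0}B_s\le y\}$ has mass $y$, and on it $t\mapsto y-B_{-t}$ is a Bessel process started from $y$.

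Lemma 8 of Appendix B states that the Palm measure of $M_<$ is a positive multiple of $\mathcal P$. It also states that $\mathcal P$ is ergodic under shifts of the noise.

**Proposition 6.** *Almost surely $\mu=M/M(\mathbb R^N\setminus\{0\})$.*

*Proof.* Condition on $(\nu,\lambda_0)$, and first consider a pair $(W,\zeta)$ with law $\lambda_0$. This pair is stationary, and a shift $\psi$ of the noise multiplies $\zeta$ by $e^{b\varphi}$. Both properties pass to the limit from finite $R$.

Moreover, given $W$, the restrictions of $\zeta$ to disjoint sets are independent. To see this, take finitely many disjoint compact sets. For each one, delete the noise at scales below $-t$ that lies farther from it than half their least mutual distance. The modified restrictions are independent given the noise above $-t$. By the remainder bounds, they differ from the true ones by factors tending to one as $t\to\infty$, uniformly in $R$. Let $R\to\infty$, and then $t\to\infty$ using martingale convergence.

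Given $W$, the atoms of $\zeta$ therefore consist of independent fixed atoms and a Poisson process [22]. Changing finitely many atoms does not affect the diversity. By Kolmogorov's zero–one law, both the existence and the value of $\mathcal M:=\mathcal D(\zeta)$ are determined by $W$. Existence on a ball is invariant under shifts of $W$, so it has probability zero or one.

Under $\mathbb Q$, the measure $Z_n(\cdot)/z_n$ converges to $\zeta=e^{Y-bh_>}G$. Its diversity is a positive multiple of $e^{-\gamma h_>}\mu$.

Let $A$ be a rational ball away from $0$ and $y_2$. Removing the non-inner noise multiplies $\zeta|_A$ by a continuous positive function, and leaves a function of the inner noise at finite $R$. By Lemma 2(c) and lower semicontinuity of entropy, the joint law of this stripped measure and the inner noise under $\mathbb Q$ is absolutely continuous with respect to its law under $\lambda_0$.

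Thus $\mathcal M$ exists $\lambda_0$-almost surely on $A$, and by stationarity everywhere. Under $\mathbb Q$ we obtain

$$\mu=\text{const}\cdot e^{\gamma h_>}\mathcal M(W)\quad\text{on }\mathbb R^N\setminus\{0,y_2\}.\tag{16}$$

The random constant is the same for all balls. On each ball $\mathcal M(W)$ is defined through the inner noise.

Under $P_0$, both $\mathcal M$ and $M_<$ commute with translations, and a shift multiplies each by $e^{\gamma\varphi}$. Write the Lebesgue decomposition $\mathcal M=qM_<+\mathcal M^{\rm sing}$. The density $q(x)$ is a shift-invariant function of $\theta_xW$. By Lemma 8 it is a constant.

To locate the singular part, fix an integer $l$. Strip both measures of the scales above $-l$, and smoothly truncate their kernels at distance $1/2l$. This multiplies both by the same continuous positive function. Each resulting Palm measure is a product of two factors: a measure on the noise at scales below $-l$ within distance $1/l$ of the origin, and white noise elsewhere. Hence $\mathcal M^{\rm sing}$ is carried by $\{x:\theta_xW\in\mathcal N_l\}$, where $\mathcal N_l$ is a $\mathcal P$-null event depending only on that local noise. For large $l$, this statement on $A$ involves only the inner noise, so it also holds under $\mathbb Q$.

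By (S) and Proposition 5, the noise seen from $y_3$ has a radial maximum $s^*$. On $\{s^*>-l\}$, its part below scale $-l$ has a law absolutely continuous with respect to that under $\mathcal P$, conditionally on $(\nu,\lambda_0)$. So almost surely $\theta_{y_3}W\notin\mathcal N_l$ for all large $l$. As $y_3$ is a sample of $\mu$, the singular part vanishes in (16). ∎

Propositions 5 and 6 show that, under $\mathbf N$ restricted to $\{s^*\in[0,1)\}$, the measure $\mu$ is a dilation of $\mathsf S$. The sphere is independent of $\nu$, and $y_2,y_3,\dots$ are independent samples of $\mu$. Shapes are unaffected by dilations. With the prefactor obtained from (10), every subsequential limit gives (7). This proves (ii).

### 3.7 Symmetry and tail

*Proof of (iii).* Under $P_\gamma$, let $\mu_t$ be the normalised restriction of $M$ to the annulus $e^{-t}<|x|<e^t$. We claim that $\mu_t$ converges to $\mathsf S$ modulo dilations.

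Seen from its maximum on $[-t,t]$, the path $B$ consists of two independent Brownian meanders, whose lengths tend to infinity. A meander of length $\ell$ has the uniformly integrable density $\sqrt{\pi\ell/2}/\rho_\ell$ relative to the Bessel process. It converges to that process in total variation on bounded intervals. With probability close to one, it also exceeds $u^{1/3}$ at all large times $u\le\ell$.

The lateral noise is independent and dilation invariant, and its annulus masses have logarithmic moments. So in (5) the mass far from the maximum is uniformly negligible, and the claim follows.

The log-correlated field modulo constants is invariant in law under $x\mapsto x/|x|^2$. This map replaces the mollification radius $\epsilon$ by $\epsilon|x|^2$. The covariances of the two approximations differ by a bounded amount, which tends to zero off the diagonal. By [23, Theorem 1.1], their normalised exponentials have the same limit law.

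Under inversion, each of $dx$ and $\epsilon^N$ contributes a factor $|x|^{-2N}$, while the weight $|x|^{-2N}$ becomes $|x|^{2N}$. Thus the weight is restored, and $\mu_t$ is invariant in law.

Hence $\mathsf Q_k$ is invariant under the inversion that exchanges $0$ and $\infty$. By (ii), it is also invariant under permutations of the $k$ finite points. These operations generate all permutations of the $k+1$ points. ∎

*Proof of (iv).* With $D=\ln|y_3|-\ln|y_2|$, formula (15) reads

$$\mathbb EB_t=-\gamma\,\mathbb E\min(t,D_+)+O(1).$$

In the coordinates of $\mathsf S$ we have $B_t=\rho_u-\rho_{u+t}$, where $u=\ln|y_2|+O(1)$. So $B_t/\sqrt t$ converges in law to $-\rho_1$, and $E\rho_1=\sqrt{8/\pi}$.

For uniform integrability, note that for $t\ge1$ and all $v$,

$$|\rho_{v+t}-\rho_v|\le\Gamma_t\sqrt{t\ln(2+|v|)},$$

where $\Gamma_t$ has Gaussian tails uniformly in $t$. Also $\mathbb P(|u|>v)=O(v^{-c})$. This follows from the logarithmic moments of $M^{\rm lat}$ and from the bound $O(v^{-1/6})$ on the probability that $\rho_s<|s|^{1/3}$ for some $|s|>v$.

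Therefore $\int_0^t\mathbb P(D>v)\,dv\sim2\sqrt{t/\pi N}$. The integrand is monotone, and (iv) follows. ∎

## 4 Discussion and Conclusion

### 4.1 Why the node is critical

At a frozen scale the particle feels the coupling $b=\gamma/m$, which is beyond the critical value. The weights of the subvalleys have a heavy tail of index $m$. A perturbation of the potential therefore changes the density of subvalleys only through the $m$-th power of its Boltzmann factor. The effective coupling is $mb=\gamma$, whatever the temperature or the level of the tree. This is the content of (12).

The Parisi tree is rooted, and nothing in the model suggests exchanging a parent with a child. Part (iii) shows that the Euclidean geometry of a node has this symmetry nonetheless. For three replicas it adds nothing to their exchangeability. It becomes a real constraint from four replicas onwards.

### 4.2 Final remarks

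The theorem does not cover the top of the tree, where the boundary is felt. Nor does it cover a discrete spectrum, where $m$ jumps at each node. There we expect the shape to depend on the ratio of successive transition temperatures. For $N=2$ we also expect the density of $\mathsf Q_k$ to be a Liouville correlation function at central charge $25$. We have proved neither statement.

## Appendix A: Proof of Lemma 2

*(a)* We adapt the argument of Dekking and Host [24]. By Gaussian interpolation, $E_0\ln\int e^X$ changes by at most the supremum of the change in the covariance of $X$. Dilating space by a fixed factor changes the covariance of $U_{<s}$ by a bounded amount. So $E_0\ln Z_s(A)=\ln z_s+O(1)$ for every ball.

Let $A'$ be a translate of $A$ at distance one from it. The covariance between $e^sA$ and $e^sA'$ is bounded. If $\Lambda,\Lambda'$ are independent copies of $\ln Z_s(A)$, it follows that

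$$E_0\max(\Lambda,\Lambda')\le E_0\ln Z_s(A\cup A')+C\le E_0\Lambda+C.$$

Thus $E_0|\Lambda-\Lambda'|\le C$, which proves (a).

*(b)* Let $\bar G$ be the expected Gibbs measure of $U_{<s}$ on the ball of radius $e^s$ about the origin. Put $X(x)=\int U_{[s,s+j]}(x+u)\,\bar G(du)$. Choose $x$ to maximise $X$ over $|x|\le e^{s+j}-e^s$. This choice is independent of the stationary field $U_{<s}$. Restricting the partition function to the ball about $x$ and using Jensen's inequality gives

$$\ln z_{s+j}\ge\ln z_s+E_0\max X.$$

Lowering $b_R$ to the constant $b_R(s)$ can only decrease $E_0\max X$.

We now use Acosta's theorem [25]. Consider a centred Gaussian field on the unit cube, with covariance $-\ln\max(\epsilon,|x-y|)+O(1)$ and with increment variance $O(|x-y|/\epsilon)$ for $|x-y|\le\epsilon$. Its expected maximum is

$$\gamma\ln(1/\epsilon)-\tfrac3{2\gamma}\ln\ln(1/\epsilon)+O(1).$$

After rescaling, the hypotheses hold with $\epsilon\asymp e^{-j}$, uniformly in $\bar G$. This proves (b).

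*(c)* All expectations here are conditional on $x_1,x_2$. Let $U^\circ$ be the field of the inner noise, and put

$$\Delta=\Big(\ln z_s-\ln\int_{e^sA}e^{U^\circ}\Big)_+.$$

By (a) and the remainder bounds, $\ln\int_{e^sA}e^{U^\circ}$ is within $O(1)$ of $\ln z_s$ in $L^1(P_0)$. It is also convex in the noise. A convex function $F$ of a Gaussian vector satisfies [26]

$$P_0\big(F<\operatorname{med}F-tE_0(F-\operatorname{med}F)_+\big)\le e^{-ct^2}.$$

Hence $E_0e^{c\Delta^2}\le2$ for some $c>0$.

Let primes denote quantities computed after resampling the inner noise from $P_0$. Let $\mathsf H$ be the relative entropy of the inner noise given the remaining noise, averaged over the latter. It bounds the entropy in the statement. Jensen's inequality, applied to the normalisation of the conditional density, gives

$$\mathsf H\le\mathbb E[U^\circ(x_1)+U^\circ(x_2)]+2\,\mathbb E\ln(Z'/Z).$$

The first term involves only remainders. Outside $e^sA^{2\delta}$, the resampling changes $U$ by a remainder. For the part of $Z'$ inside this set, use $Z\ge\int_{e^sA}e^U$. We obtain

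$$\mathbb E\ln(Z'/Z)\le C+\mathbb E\big(\ln Z_s'(A^{2\delta})-\ln z_s\big)_++\mathbb E\Delta.$$

The middle term is a convex increasing function of the noise. The mean of $U_{<s}$ on $e^sA^{2\delta}$ is bounded above, because $x_1$ and $x_2$ are at distance at least $\delta e^s$ from this set. By Lemma 1(b) and part (a), the middle term is therefore bounded. The same argument bounds $\mathbb E(\ln Z_s(A)-\ln z_s)_+$.

The entropy inequality gives $c\,\mathbb E\Delta^2\le\mathsf H+\ln2$. So $\mathsf H\le C+C\sqrt{1+\mathsf H}$. Since $\mathsf H$ is finite at finite $R$, both $\mathsf H$ and $\mathbb E\Delta$ are bounded. Adding the remainders completes the proof. ∎

## Appendix B: Brownian motion below a wall

**Lemma 7.** *Let $\omega(s)=K+(1+s)^{2/5}$. Let $X$ be a Brownian bridge on $[0,t]$, from $0$ to any point below $\omega(t)$, conditioned to stay below $\omega$. Then*

$$P\big(X_s>-s^{2/5}\text{ for some }s\in[S,t/2]\big)\le\epsilon_K(S),$$

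*where $\epsilon_K(S)\to0$ as $S\to\infty$, uniformly in $t$ and in the endpoint.*

*Proof.* By Girsanov's theorem, $\omega-X$ is a three-dimensional Bessel bridge reweighted by $\exp(-\int\omega''(\omega-X)ds)$. This weight is increasing in $\omega-X$, because $\omega$ is concave. By FKG and monotonicity in the endpoints, $\omega-X$ dominates the Bessel bridge from $0$ to $0$. On $[0,t/2]$, that bridge has density at most $2^{3/2}$ relative to the Bessel process. The latter eventually exceeds $s^{9/20}$ almost surely. ∎

**Lemma 8.** *The measure $\mathcal P$ is ergodic under shifts of the noise, and the Palm measure $\Pi$ of $M_<$ is a positive multiple of $\mathcal P$.*

*Proof.* The Bessel process is the $h$-transform of killed Brownian motion. Consequently, for every $t$, $\mathcal P$ is the product of $P_\gamma$ on the scales $[-t,0]$ and a rescaled copy of $\mathcal P$ below $-t$. A shift-invariant function is therefore measurable with respect to the tail of the noise. On each set $\{\sup B\le y\}$ this tail is trivial, since the Bessel process and the lateral noise are independent and have trivial tails. These sets increase with $y$, which proves ergodicity.

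Both $\Pi$ and $\mathcal P$ satisfy the Cameron–Martin formula of $P_\gamma$, and $\Pi\ne0$. It thus suffices to prove $\Pi\ll\mathcal P$.

Let $A$ be a unit cube. Let $E_K$ be the event that $H_{[-t,0]}(x)-\gamma t\le\omega(t)$ for all $x\in A$ and $t\ge0$. By (4), $P_0(E_K)\to1$ as $K\to\infty$. So the measures

$$\Pi_K(F)=E_0\Big[1_{E_K}\int_AF(\theta_xW)\,M_<(dx)\Big]$$

increase to $\Pi$.

Take a continuous cylinder function $0\le F\le1$, and put $\ell=\frac12\ln(1/\epsilon)$. On the scales $[-\ell,0]$, tilting by the mollified field at $x$ produces $P_\gamma$ centred at $x$, up to $O(\sqrt\epsilon)$ in total variation. Fatou's lemma gives

$$\Pi_K(F)\le C\liminf_{\ell\to\infty}\sqrt\ell\;E_\gamma\big[F;\ B_{-t}\le\omega(t)\text{ for }t\le\ell\big].$$

By Lemma 7, conditionally on this wall event, $\sup_{[-\ell/2,0]}B\le y$ with probability at least $1-\delta(y)$, where $\delta(y)\to0$ as $y\to\infty$. In particular, the wall event has probability $O(\ell^{-1/2})$.

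Moreover, $\sqrt\ell\,E_\gamma[F;\sup_{[-\ell/2,0]}B\le y]$ converges to a fixed multiple of $\mathcal P[F;\sup B\le y]$. Hence

$$\Pi_K(F)\le C\,\mathcal P[F;\sup B\le y]+C_K\,\delta(y).$$

Both measures in this inequality are finite, so it extends to all measurable $0\le F\le1$. Letting $y\to\infty$ on a $\mathcal P$-null set gives $\Pi_K\ll\mathcal P$. ∎
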